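# SHARP DIMENSION BOUNDS FOR NONISOLATED SOLUTIONS OF SQUARE CONE-CONSTRAINED EQUATIONS UNDER COMPLETE SQUARE-ROOT STABILITY, WITH APPLICATIONS TO COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Covering theorems based on 2-regularity show that a nonisolated solution of a cone-constrained system of $n$ equations in $n$ variables can survive the small right-hand side perturbations in an open cone, with a square-root estimate. We show that such a solution can even survive all small right-hand side perturbations, with the same estimate. For twice differentiable mappings, and any closed convex constraint cone with nonempty interior, this is possible exactly when $n\ge4$. The largest possible dimension of the contingent cone to the solution set is then $n-2$ if $n$ is even and the constraint cone contains a half-space, and $n-3$ otherwise. In particular, for $n\ge4$, the largest dimension of the zero set of a surjective quadratic mapping of $\mathbb R^n$ onto itself is $2\lfloor n/2\rfloor-2$. For complementarity problems in $n\ge2$ variables, the corresponding largest dimension is $n-1$, and it is $n-2$ if a Lipschitzian estimate is required.

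**Key words:** constrained equation; nonisolated solution; covering; square-root estimate; surjective quadratic mapping; complementarity problem.

**AMS subject classifications.** 47J05, 49J53, 15A63, 90C33.

## 1 Introduction

Let $\bar u$ be a solution of the constrained equation
$$\Phi(u)=0,\quad u\in\bar u+K,\tag{1.1}$$
where $\Phi:\mathbb R^n\to\mathbb R^n$, and $K\subset\mathbb R^n$ is a closed convex cone with nonempty interior. Let $\mathcal S$ be the solution set of (1.1), and let $T_{\mathcal S}(\bar u)$ be its contingent cone at $\bar u$. This cone is nontrivial exactly when $\bar u$ is nonisolated. We study solvability near $\bar u$ of the perturbed problem
$$\Phi(u)=w,\quad u\in\bar u+K.\tag{1.2}$$

Since the system is square, Robinson's regularity condition fails at every nonisolated solution. Arutyunov and Izmailov [2, Corollary 2.2] proved that some stability may remain. If $\Phi$ is 2-regular at $\bar u$ with respect to $K$ in a direction from $\ker\Phi'(\bar u)\cap K$, then (1.2) has a solution within $O(\|w\|^{1/2})$ of $\bar u$ for all small $w$ in a cone with nonempty interior. The unconstrained case had been treated in [11]. Extensions to convex sets and to set-valued mappings were later given in [3] and [10].

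Covering a whole neighborhood of zero is regarded in [2] as too much to expect in this setting. Avakov's theorem [6] does give a whole neighborhood for unconstrained equations. However, it needs a direction $v\in\ker\Phi'(\bar u)$ of 2-regularity with $\Phi''(\bar u)[v,v]\in\operatorname{im}\Phi'(\bar u)$, and no such direction exists at a singular solution of a square system.

We ask when the cone of perturbations in [2] can be the entire space, and how large the solution set can then be. Call $\bar u$ *completely stable with exponent* $\gamma>0$ if there exists $c>0$ such that for every $w$ close enough to $0$, problem (1.2) has a solution $u(w)$ with
$$\|u(w)-\bar u\|\le c\|w\|^\gamma.$$
If $\Phi$ is differentiable at $\bar u$, exponent $1$ forces $\Phi'(\bar u)$ to be nonsingular, so that $\bar u$ is isolated. Exponent $1/2$ is different.

**Example 1.1** Let $K=\mathbb R^4=\mathbb C^2$, $\bar u=0$, and $\Phi(x,t)=(x^2-\bar xt,\ xt)$, where $\bar x$ is the complex conjugate of $x$. The solution set is the two-dimensional plane $x=0$.

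For $x\ne0$, set $\zeta=\bar x/x$. Then (1.2) is equivalent to
$$t=w_2/x,\qquad w_1\zeta+w_2\zeta^2=|x|^2.$$
By Rouché's theorem and compactness of the unit sphere, there exists $c_0>0$ such that for every $w\neq0$, the image of the open unit disk under $w_1\zeta+w_2\zeta^2$ contains the disk of radius $c_0\|w\|$ centered at $0$. The boundary of this bounded open image lies in the image of the unit circle, and it meets the positive real axis. Hence, there is a solution with $c_0\|w\|\le|x|^2\le2\|w\|$. Thus $\bar u$ is completely stable with exponent $1/2$.

Our main result gives the exact limits of this phenomenon. Set
$$d(K)=\begin{cases}n-2&\text{if $n$ is even and $K$ contains a half-space},\\ n-3&\text{otherwise}.\end{cases}\tag{1.3}$$
Suppose that $\Phi$ is twice differentiable at $\bar u$, and that $\bar u$ is completely stable with exponent $1/2$. We prove that $\bar u$ is isolated if $n\le3$, and that
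$$\dim T_{\mathcal S}(\bar u)\le d(K)$$
if $n\ge4$. For every $n\ge4$ and every $K$ as above, equality is attained by a quadratic mapping. Except when $n$ is even and $K$ is a half-space, complete stability in our extremal examples persists under all continuous higher-order terms. In the exceptional case, no extremal example has this property. These restrictions are specific to square systems: the mapping $(s,h)\mapsto sh$ from $\mathbb R\times\mathbb R^n$ to $\mathbb R^n$ covers with a square-root estimate and vanishes on a hyperplane.

The closest earlier work on the underlying algebraic question is by Arutyunov and Zhukovskiy. In [4] they asked whether a surjective quadratic mapping of $\mathbb R^n$ onto itself can have nontrivial zeros, and proved that it cannot when $n=3$. In [5] they studied stability of surjectivity. We do not claim the mere existence of such mappings in higher dimensions as new. For instance, the surjective quadratic rational self-map of the complex projective plane in [12, Section 3] gives an example with $n=6$ and a two-dimensional zero set. We are not aware of earlier results giving the largest dimension of the zero set for any $n\ge4$, with or without a cone constraint. The theorem of [4] turns out to be the first case of an obstruction present in every odd dimension.

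Section 2 proves the upper bounds, and Section 3 constructs mappings attaining them. Section 4 gives the corresponding sharp bounds for complementarity problems.

We use the following notation. By $\dim$ we mean Hausdorff dimension, which for semialgebraic sets is the usual one; see [7] for its basic properties. Hyperplanes and boundaries of half-spaces pass through $0$. A quadratic mapping has the form $Q(u)=Q[u,u]$ with $Q[\cdot,\cdot]$ symmetric and bilinear. The unit circle in $\mathbb R^2$ is denoted by $\mathbb T$. Let $H_d$ be the $(d+1)$-dimensional space of real forms of degree $d$ in $y\in\mathbb R^2$, with $H_{-1}=\{0\}$. A *real root* of a form is a point $e\in\mathbb T$ at which it vanishes, with $e$ and $-e$ identified. For $x\in\mathbb R^2$, set $\ell_x(y)=x_1y_2-x_2y_1$. A form vanishes at $x\ne0$ if and only if it is divisible by $\ell_x$.

## 2 Obstructions to covering

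We begin with quadratic mappings. The first part of the next proof is a real version of Castelnuovo's classical bound on the number of quadrics containing a variety of codimension two.

**Lemma 2.1** *Let $Q:\mathbb R^n\to\mathbb R^n$ be a surjective quadratic mapping, and let $Z=Q^{-1}(0)$ satisfy $\dim Z\ge n-2$.*

*Then $n\ge2$, and $Z$ contains a linear subspace of dimension $n-2$.*

**Proof.** Surjectivity is impossible for $n=1$. For $n=2,3$ the assertion holds because $Z$ is a symmetric cone. Let $n\ge4$.

We first show that $\dim(Z\cap H)\ge n-2$ for some hyperplane $H$. Suppose not. Take a smooth manifold $M\subset Z$ of dimension $n-2$, and denote its tangent space at $a$ by $T_a$. Every proper linear subspace meets $M$ in a closed nowhere dense subset of $M$. We can therefore choose, in turn,
$$c\in M,\qquad b\in M\setminus T_c,\qquad a\in M\setminus\big(T_b\cup(T_c+\mathbb Rb)\big).$$

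By surjectivity, the bilinear forms $\beta=\langle\lambda,Q[\cdot,\cdot]\rangle$, $\lambda\in\mathbb R^n$, make up an $n$-dimensional space. Each of them satisfies $\beta(u,T_u)=0$ for all $u\in M$. Thus $\beta(a,\cdot)=0$ amounts to at most two linear conditions on $\beta$. When they hold, $\beta(b,\cdot)$ vanishes on the hyperplane $T_b+\mathbb Ra$, so one more condition gives $\beta(b,\cdot)=0$. Since $n\ge4$, some $\beta\ne0$ has both $a$ and $b$ in its kernel.

For $u\in M$ near $c$ we have $T_u+\operatorname{span}\{a,b\}=\mathbb R^n$, and hence $\beta(u,\cdot)=0$. An open subset of $M$ therefore lies in the proper subspace $\ker\beta$, a contradiction.

Fix a hyperplane $H$ with $\dim(Z\cap H)\ge n-2$, and suppose that $Z$ contains no subspace of dimension $n-2$. Then $Z$ meets each hyperplane of $H$ in a set of dimension at most $n-3$, and $Q|_H$ has a nonzero component $g$. The zero set of $g$ contains $Z\cap H$, so it is not contained in finitely many hyperplanes of $H$. Hence, $g$ is indefinite and irreducible. Two coprime polynomials on $H$ have a common zero set of dimension at most $n-3$. It follows that every component of $Q|_H$ is a constant multiple of $g$.

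After a linear change of coordinates in the image space, we obtain
$$Q(u)=(s(u)Nu,\ G(u)).$$
Here $s$ is a linear functional with kernel $H$, the operator $N:\mathbb R^n\to\mathbb R^{n-1}$ is linear, and $G$ is a quadratic form with $G|_H=g$. The operator $N$ must be surjective. Let $v$ span its kernel. If $v\in H$, then $s=\langle\lambda,N\,\cdot\rangle$ for some $\lambda\ne0$. Then $s^2$ is a nontrivial linear combination of the components of $Q$, contradicting surjectivity.

We can thus assume that $s(v)=1$. Write $u=sv+h$ with $h\in H$, and identify $\mathbb R^{n-1}$ with $H$ by means of $N|_H$. Then
$$Q(u)=(sh,\ \kappa s^2+s\,l(h)+g(h))$$
with a number $\kappa$ and a linear functional $l$. Since $g$ is indefinite, there exists $h^0\in H$ with $g(h^0)\ne0$ and $\kappa g(h^0)\ge0$. The equality $Q(u)=(h^0,l(h^0))$ would imply $s\ne0$ and $\kappa s^2+g(h^0)/s^2=0$, which is impossible. ■

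**Theorem 2.1** *Let $Q:\mathbb R^n\to\mathbb R^n$ be a quadratic mapping with $Q(K)=\mathbb R^n$, where $K$ is any closed convex cone. Assume that $\dim Q^{-1}(0)\ge n-2$.*

*Then $Q^{-1}(0)$ is a linear subspace of dimension $n-2$, the number $n$ is even, and $K$ contains a half-space.*

**Proof.** By Lemma 2.1, in suitable coordinates $u=(x,t)\in\mathbb R^2\times\mathbb R^{n-2}$ we have
$$Q(x,t)=q(x)+B(x)t,$$
where $q$ is quadratic, and $B(x)$ is an $n\times(n-2)$ matrix depending linearly on $x$. The image of $Q$ lies in the union of the subspaces $\mathbb Rq(e)+\operatorname{im}B(e)$ over $e\in\mathbb T$. If $\operatorname{rank}B(e)<n-2$ for all $e$, this union has dimension at most $n-1$. Hence, $B(e)$ has full column rank for some $e$.

We use Kronecker's reduction of real matrix pencils [9, Chapter XII]. For a pencil of full column rank having two more rows than columns, it says the following. Constant invertible row and column operations transform the pencil into a direct sum of a square pencil $R(x)$, of some order $m\ge0$, and two blocks of sizes $(a+1)\times a$ and $(b+1)\times b$, where $a,b\ge0$. These two blocks have $x_1$ on the diagonal, $x_2$ just below it, and zeros elsewhere. In the bases $y_2^{d-i}(-y_1)^i$ of the spaces $H_d$, they represent multiplication by $\ell_x$. Thus we can assume that
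$$Q(x,t)=\big(\ell_xt_1+q_1(x),\ \ell_xt_2+q_2(x),\ R(x)t_3+q_3(x)\big)\in H_a\times H_b\times\mathbb R^m,$$
where $t\in H_{a-1}\times H_{b-1}\times\mathbb R^m$ and $n=a+b+2+m$.

Let $\alpha_i(x)$ be the value of the form $q_i(x)$ at $y=x$. Then $\alpha_1\in H_{a+2}$ and $\alpha_2\in H_{b+2}$. Set $\alpha=(\alpha_1,\alpha_2)$. Say that $e\in\mathbb T$ *serves* $w=(w_1,w_2,w_3)$ if
$$(w_1(e),w_2(e))=r^2\alpha(e)\quad\text{for some }r>0.\tag{2.1}$$
This property does not change when $e$ is replaced by $-e$. If $Q(x,t)=w\ne0$, then $x=re$ with $r>0$ and $e\in\mathbb T$, and (2.1) holds. Therefore, every $w\ne0$ is served by some $e$. Moreover, a point $e$ with $\alpha(e)\ne0$ cannot serve both $w$ and $-w$.

Neither $\alpha_i$ is identically zero. Indeed, if $\alpha_1=0$, fix $e\in\mathbb T$, take $w_1=\ell_e^a$, and take $w_2$ with $w_2(e)\ne0$ and $w_2(e)\alpha_2(e)\le0$. No point serves such $w$. The case $\alpha_2=0$ is symmetric.

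Write $\alpha_i=\delta\tilde\alpha_i$, where $\tilde\alpha_1$ and $\tilde\alpha_2$ are coprime, and $\delta$ has degree $j$. Consider the linear mapping
$$(w_1,w_2)\mapsto\Delta_w=w_1\tilde\alpha_2-w_2\tilde\alpha_1\in H_{a+b+2-j}.\tag{2.2}$$
Any point serving $w$ or $-w$ is a root of $\Delta_w$. Suppose that $j\ge1$. The kernel of (2.2) consists of the pairs $(h\tilde\alpha_1,h\tilde\alpha_2)$ with $h\in H_{j-2}$, and has dimension $j-1$. Counting dimensions shows that (2.2) is surjective. Choose $e$ with $\alpha(e)\ne0$, and $w$ with $\Delta_w=\ell_e^{a+b+2-j}$. Then $e$ must serve both $w$ and $-w$, a contradiction.

Hence, $j=0$, we can take $\delta=1$, and $\alpha$ has no zeros on $\mathbb T$. No point serves $(0,0,w_3)$, so $m=0$. Also, $Q(x,t)=0$ implies $\alpha(x)=0$, so $Q^{-1}(0)$ is the subspace $x=0$. The mapping (2.2) is now injective from $\mathbb R^n$ to $H_n$, and its image is the kernel of a nonzero linear functional $\varphi$ on $H_n$. We have shown that
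$$\text{for }w\ne0,\ \Delta_w\text{ has two distinct real roots serving }w\text{ and }-w,\text{ respectively.}\tag{2.3}$$
Consequently, $\varphi(\ell_x^n)\ne0$ for all $x\ne0$. As $x\mapsto\varphi(\ell_x^n)$ is a real binary form of degree $n$, the number $n$ is even.

It remains to prove the assertion about $K$. Observe that whenever (2.1) holds, division by $\ell_{re}$ gives a unique $t$ with $Q(re,t)=w$, and this $t$ depends continuously on $(e,r,w)$.

Let $U$ be the set of those $u$ for which $\Delta_{Q(u)}$ is nonzero and has exactly two real roots, counted with multiplicity. By (2.3), these roots are simple, so $U$ is open. Again by (2.3), only one of them serves $Q(u)$. Therefore,
$$Q^{-1}(Q(u))=\{u,-u\}\quad\forall\,u\in U.\tag{2.4}$$
Since $Q(K)=\mathbb R^n$, this implies $U\subset K\cup(-K)$.

We next find a symmetric loop in $U$. Let $E$ be the space of those $w$ for which $\Delta_w$ is divisible by $(y_1^2+y_2^2)^{(n-2)/2}$. The forms in $H_n$ with this divisor make up a three-dimensional space, so $\dim E\ge2$. For $w\in E\setminus\{0\}$, the form $\Delta_w$ has at most two real roots, counted with multiplicity, and these are the roots in (2.3). A common root of $w_1$ and $w_2$ would be a root of $\Delta_w$ serving neither $w$ nor $-w$, so there is none. Thus, for every $e\in\mathbb T$, evaluation at $e$ is an isomorphism of $E$ onto $\mathbb R^2$.

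Let $w^e\in E$ be the element whose value at $e$ is $\alpha(e)$, and let $u(e)=(e,t(e))$ satisfy $Q(u(e))=w^e$. Then $u(\cdot)$ is a continuous loop in $U$. We have $w^{-e}=w^e$, and hence $u(-e)=-u(e)$. Since $U=-U$, the component $U_0$ of $U$ containing this loop satisfies $U_0=-U_0$.

Suppose that the subspace $L=K\cap(-K)$ has codimension at least $2$. Removing such a subspace does not disconnect a connected open set, so $U_0\setminus L$ is nonempty and connected. But its intersections with $K$ and $-K$ are disjoint, relatively closed, and cover it. Both are nonempty, as they are interchanged by $u\mapsto-u$. This contradiction shows that $K$ contains a hyperplane. It does not coincide with that hyperplane, because $\dim Q(K)=n$. Hence, $K$ contains a half-space. ■

We now return to (1.1). The bound depends in fact on the corank of the solution.

**Corollary 2.1** *Let $\Phi$ be twice differentiable at a solution $\bar u$ of (1.1), and let $\bar u$ be completely stable with exponent $1/2$. Set $N=\ker\Phi'(\bar u)$ and $\nu=\dim N$.*

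*If $\nu\le3$, then $\bar u$ is isolated. If $\nu\ge4$, then $\dim T_{\mathcal S}(\bar u)\le\nu-2$, and this bound improves to $\nu-3$ unless $\nu$ is even and $K\cap N$ contains a half-space of $N$. In particular, $\dim T_{\mathcal S}(\bar u)\le d(K)$ when $n\ge4$.*

**Proof.** The case $\nu=0$ is clear. Otherwise, let $\Pi$ be the orthogonal projector onto the $\nu$-dimensional space $W=(\operatorname{im}\Phi'(\bar u))^\perp$, and define $Q:N\to W$ by $Q(v)=\frac12\Pi\Phi''(\bar u)[v,v]$.

For $w\in W$ and small $\tau>0$, write $u(\tau^2w)=\bar u+\tau v_\tau$. The vectors $v_\tau\in K$ are bounded, and
$$\tau^2w=\tau\Phi'(\bar u)v_\tau+\tfrac12\tau^2\Phi''(\bar u)[v_\tau,v_\tau]+o(\tau^2).$$
Let $v$ be an accumulation point of $v_\tau$ as $\tau\to0$. Dividing by $\tau$ gives $v\in K\cap N$. Applying $\Pi$ and dividing by $\tau^2$ gives $Q(v)=w$. Thus $Q(K\cap N)=W$. The same expansion along sequences in $\mathcal S$ gives $T_{\mathcal S}(\bar u)\subset Q^{-1}(0)$.

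The dimension of $Q^{-1}(0)$ is an integer, so the bounds follow from Theorem 2.1. That theorem also excludes $\nu=1$, and gives $Q^{-1}(0)=\{0\}$ for $\nu=2,3$. ■

The proof of Theorem 2.1 yields two further limitations in the case of codimension two.

**Proposition 2.1** *Under the assumptions of Theorem 2.1, let $n\ge4$.*

*(a) There exists $w\ne0$ such that $Q'(u)$ is singular for every $u\in Q^{-1}(w)$.*

*(b) If $K=\{u\mid\langle h,u\rangle\ge0\}$ with $h\ne0$, then for $\Phi(u)=Q(u+\|u\|^2h)$, the set $\Phi(K)$ misses an open ray issuing from $0$.*

**Proof.** We keep the notation of the proof of Theorem 2.1.

(a) Fix $e\in\mathbb T$. The two-dimensional space $\ell_e^{n-1}H_1$ contains a nonzero element $\Delta_w$ of $\ker\varphi$. By (2.3), after changing the sign of $w$ if necessary, $e$ is the only root serving $w$. So for any $u=(x,t)\in Q^{-1}(w)$, the vector $x$ is a nonzero multiple of $e$, and $\nabla\Delta_w(x)=0$.

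If $Q'(u)$ were nonsingular, the inverse function theorem would give a smooth mapping $x(\cdot)$ with $x(w)=x$ and $\Delta_{w'}(x(w'))=0$ for $w'$ near $w$. Differentiating at $w$, we would obtain $\Delta_\omega(x)=0$ for all $\omega\in\mathbb R^n$. This means that $\alpha(x)=0$, a contradiction.

(b) The symmetric loop in $U$ contains a point $v$ with $\langle h,v\rangle=0$. If $\Phi(u)=\tau^2Q(v)$ with $\tau>0$, then (2.4) gives $u+\|u\|^2h=\pm\tau v$. Hence, $u\ne0$, and $\langle h,u\rangle=-\|u\|^2\|h\|^2<0$. ■

**Remark 2.1** For $\Phi=Q$ and $\bar u=0$, the cones provided by [2, Corollary 2.2] are centered at vectors $Q(v)$ with nonsingular $Q'(v)$. By (a), when the zero set has codimension two, some perturbation direction is never of this form. This is why the next section relies on degree theory rather than on 2-regularity.

## 3 Covering results

Following the usual topological terminology, call $w$ a *stable value* of a continuous mapping $Q$ on a compact set $D$ if there exists $\eta>0$ such that every continuous $\Psi$ with $\|\Psi-Q\|\le\eta$ on $D$ takes the value $w$ on $D$.

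**Lemma 3.1** *Let $Q:\mathbb R^n\to\mathbb R^n$ be quadratic, let $\Omega\subset\mathbb R^n$, and let every $w\ne0$ be a stable value of $Q$ on some compact subset of $\Omega$.*

*Then there exist a compact set $D\subset\Omega$ and $\varepsilon>0$ with the following property. If $\Phi$ is continuous near $0$ and*
$$\|\Phi(u)-Q(u)\|\le\varepsilon\|u\|^2\quad\text{for all $u$ near }0,\tag{3.1}$$
*then $w\in\Phi(\|w\|^{1/2}D)$ for all $w$ close enough to $0$.*

**Proof.** For a unit vector $w$, take $D_w$ and $\eta_w$ from the definition. If $\|\Psi-Q\|\le\eta_w/2$ on $D_w$ and $\|w'-w\|\le\eta_w/2$, then applying the definition to $\Psi-w'+w$ gives $w'\in\Psi(D_w)$. By compactness, there are a finite union $D$ of the sets $D_w$ and $\eta>0$ such that $\Psi(D)$ contains the unit sphere whenever $\Psi$ is continuous and $\|\Psi-Q\|\le\eta$ on $D$. Take $\varepsilon=\eta/\max_{v\in D}\|v\|^2$. For small $w\neq0$, apply this property to $\Psi(v)=\Phi(\|w\|^{1/2}v)/\|w\|$. ■

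By restriction to $e=(\cos\theta,\sin\theta)$, we identify $H_d$ with the span of $\cos j\theta$ and $\sin j\theta$ over $j\le d$ of the same parity as $d$. Thus $\mathcal T_k=H_k\oplus H_{k-1}$ is the space of all real trigonometric polynomials of degree at most $k$.

In this section, zeros are counted on the entire circle $\mathbb T$, with multiplicity. A nonzero element of $\mathcal T_k$ has at most $2k$ zeros. Call it *deficient* if it has fewer than $2k$. Deficient elements form an open subset of $\mathcal T_k$ by Rouché's theorem, and they include all nonzero elements of $\mathcal T_{k-1}$. Call a pair in $\mathcal T_k^2$ *interlacing* if each component has $2k$ simple zeros, and the zeros of the two components strictly alternate.

**Lemma 3.2** *Let $f:\mathbb T\times(0,\infty)\times\mathbb R^m\to\mathbb R^2$ be continuous. Let $f^\tau=f(\cdot,\tau,0)$ belong to $\mathcal T_k^2$ and depend analytically on $\tau$. Assume that:*

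*(i) as $\tau\to\infty$, the pair $f^\tau/\tau$ converges to an interlacing pair;*

*(ii) as $\tau\to0$, some component of $f^\tau$ or of $f^\tau/\tau$ converges to a deficient element of $\mathcal T_k$.*

*Then $0$ is a stable value of the mapping $(e,\tau,\xi)\mapsto(f(e,\tau,\xi),\xi)$ on some compact set.*

**Proof.** For $g\in\mathcal T_k$, the product $\exp(ik\theta)g(\theta)$ is a polynomial of degree at most $2k$ in $\exp(i\theta)$. Consider the resultant, with formal degrees $2k$, of the two polynomials obtained from $f^\tau$. It is analytic in $\tau$, and it vanishes whenever the loop $f^\tau$ passes through $0$. The polynomials obtained from an interlacing pair have degree $2k$ and no common roots, so by (i), the resultant is nonzero for large $\tau$. Hence, $f^\tau$ avoids $0$ for all $\tau$ outside a discrete subset of $(0,\infty)$.

An interlacing pair has winding number $\pm k$, and so does $f^{\tau_1}$ for a large $\tau_1$. By (ii), we can choose $\tau_0<\tau_1$ such that $f^{\tau_0}$ avoids $0$ and has a deficient component. Each component of a loop with winding number $\pm k$ has at least $2k$ zeros. Therefore, the winding numbers of $f^{\tau_0}$ and $f^{\tau_1}$ differ.

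Regard $\mathbb T\times[\tau_0,\tau_1]$ as a planar annulus, and let $D$ be its product with the closed unit ball of $\mathbb R^m$. The homotopy $(f(e,\tau,\lambda\xi),\xi)$, $\lambda\in[0,1]$, has no zeros on the boundary of $D$. For $\lambda=0$, its Brouwer degree equals, up to sign, the difference of the two winding numbers. Thus the mapping in question has nonzero degree on $D$, and so does every uniformly close continuous mapping [8, Chapter 1]. ■

We can now construct the extremal mappings.

**Theorem 3.1** *Let $n\ge4$, and let $K\subset\mathbb R^n$ be a closed convex cone with nonempty interior. Let either $d=n-3$, or $d=n-2$ with $n$ even and $K=\mathbb R^n$.*

*Then there exist a quadratic mapping $Q:\mathbb R^n\to\mathbb R^n$ and $\varepsilon>0$ with the following properties. The set $Q^{-1}(0)$ is a $d$-dimensional linear subspace meeting $\operatorname{int}K$. For every $\Phi$ which is continuous near $0$ and satisfies (3.1), the solution $\bar u=0$ of (1.1) is completely stable with exponent $1/2$.*

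**Proof.** We need two operations on forms. For $g\in H_j$, $j\ge1$, set $D_xg=j^{-1}\langle x,\nabla g\rangle\in H_{j-1}$. This expression is linear in $x$, and Euler's identity gives
$$(D_{re}g)(e)=rg(e),\qquad e\in\mathbb T.\tag{3.2}$$
Next, for $e\in\mathbb T$, every $g\in H_j$ has a unique representation
$$g=g(e)\langle e,\cdot\rangle^j+\ell_eP_eg,\qquad P_eg\in H_{j-1}.$$
The isomorphism $J_eg=(g(e),P_eg)$ depends continuously on $e$, and for $t\in H_{j-1}$,
$$J_e(\ell_{re}t+g)=(g(e),\ rt+P_eg).\tag{3.3}$$
On compact sets, stability of the value $0$ is preserved by homeomorphic changes of variables, and by multiplication by continuous invertible matrix functions.

*The case $d=n-2$.* Set $k=n/2+1$, and let $p_1=\cos k\theta$, $p_2=\sin k\theta$, an interlacing pair in $H_k^2$. For $x\in\mathbb R^2$ and $t_1,t_2\in H_{k-3}$, define
$$Q(x,t_1,t_2)=(\ell_xt_1+D_x^2p_1,\ \ell_xt_2+D_x^2p_2)\in H_{k-2}\times H_{k-2}.$$
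Both spaces have dimension $2k-2=n$. For $x=re$, the value of this pair of forms at $e$ is $r^2(p_1(e),p_2(e))$. Hence, $Q^{-1}(0)$ is the subspace $x=0$.

Fix $w\ne0$. On the set $x\ne0$, write $x=re$ with $r>0$, and use the coordinates
$$e,\qquad\tau=r^2,\qquad\xi_i=rt_i+P_e(D_x^2p_i-w_i),\quad i=1,2.$$
By (3.2) and (3.3), applying $J_e$ to both components transforms $Q-w$ into $(f,\xi)$, where $f_i=\tau p_i(e)-w_i(e)$. Condition (i) of Lemma 3.2 is clear. Condition (ii) holds because some $w_i\in H_{k-2}$ is nonzero. Thus every $w\ne0$ is a stable value of $Q$ on some compact set, and Lemma 3.1 completes this case.

*The case $d=n-3$.* Set $k=\lfloor n/2\rfloor\ge2$. For small $\delta>0$, let
$$p_1(\theta)=\prod_{j=1}^k(1-j\delta+\cos\theta),\qquad p_2=\frac{dp_1}{d\theta}.$$
The polynomial $p_1$ has $2k$ simple zeros, so $(p_1,p_2)$ is interlacing by Rolle's theorem. Write $p_i=p_i^++p_i^-$ with $p_i^+\in H_k$ and $p_i^-\in H_{k-1}$. As $\delta\to0$,
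$$p_1^+\to\tfrac12\big((\cos\theta+1)^k+(\cos\theta-1)^k\big).$$
This limit has no zeros if $k$ is even, and just two simple zeros if $k$ is odd. We can therefore fix $\delta$ such that $p_1^+$ is deficient.

For $(x,s)\in\mathbb R^2\times\mathbb R$, set
$$q_1(x,s)=sD_xp_1^++s^2p_1^-\in H_{k-1},$$
$$q_2(x,s)=\begin{cases}sD_xp_2^++s^2p_2^-\in H_{k-1}&\text{if }n=2k+1,\\ D_x^2p_2^++sD_xp_2^-\in H_{k-2}&\text{if }n=2k.\end{cases}$$
For $t_1\in H_{k-2}$ and $t_2\in H_{n-k-3}$, define
$$Q(x,s,t_1,t_2)=\big(\ell_xt_1+q_1(x,s),\ \ell_xt_2+q_2(x,s),\ s^2-\|x\|^2\big).\tag{3.4}$$
This is a quadratic mapping between spaces of dimension $n$. By (3.2), for $x=re$, the values at $e$ of its first two components are
$$s\big(rp_1^+(e)+sp_1^-(e)\big),\qquad\rho\big(rp_2^+(e)+sp_2^-(e)\big),\tag{3.5}$$
where $\rho=s$ for odd $n$, and $\rho=r$ for even $n$.

At a zero of $Q$ we have $|s|=r=\|x\|$. If $r>0$, then (3.5) and the identity $p_i^+(e)-p_i^-(e)=(-1)^kp_i(-e)$ give a common zero of $p_1$ and $p_2$, which is impossible. Hence, $Q^{-1}(0)$ is the subspace $x=0$, $s=0$, of dimension $n-3$.

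Fix $w=(w_1,w_2,w_3)\ne0$. On the set $\Omega=\{x\ne0,\ s>0\}$, use the coordinates
$$e,\qquad\tau=rs,\qquad\xi_i=rt_i+P_e(q_i(x,s)-w_i)\quad(i=1,2),\qquad\xi_3=s^2-r^2-w_3.$$
They map $\Omega$ homeomorphically onto $\mathbb T\times(0,\infty)\times\mathbb R^{n-2}$, because $(s+ir)^2=w_3+\xi_3+2i\tau$. Applying $J_e$ to the first two components transforms $Q-w$ into $(f,\xi)$, where $f$ is the pair (3.5) minus $(w_1(e),w_2(e))$.

Let $\xi=0$. Then $r$ and $s$ are analytic in $\tau>0$. As $\tau\to\infty$, both $r^2/\tau$ and $s^2/\tau$ tend to $1$, so $f^\tau/\tau\to(p_1,p_2)$. This is condition (i) of Lemma 3.2. As $\tau\to0$, we have $s^2\to\sigma=\max\{w_3,0\}$, while
$$f_1^\tau=\tau p_1^++s^2p_1^--w_1.$$
There are three possibilities.

1. If $w_1\ne\sigma p_1^-$, then $f_1^\tau$ tends to a nonzero element of $H_{k-1}$.
2. If $w_1=\sigma p_1^-$ and $w_3\ne0$, then $s^2-\sigma=\min\{r^2,s^2\}=o(\tau)$, and hence $f_1^\tau/\tau\to p_1^+$.
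3. If $w_1=0$ and $w_3=0$, then $r=s\to0$, and $f_2^\tau\to-w_2$, a nonzero element of $\mathcal T_{k-1}$.

In each case the limit is deficient, so (ii) holds. By Lemmas 3.2 and 3.1, we obtain a compact set $D\subset\Omega$ with the property stated in Lemma 3.1.

It remains to place this construction inside $K$. Fix $z\in Q^{-1}(0)\setminus\{0\}$. The coordinate $s$ is positive on $D$ and vanishes at $z$. Adding to it a small positive multiple of $\langle z,\cdot\rangle$, we obtain a linear functional $h$ which is positive on $D\cup\{z\}$. Fix $v\in\operatorname{int}K$. For all small $\mu>0$, the operator $Au=h(u)v+\mu u$ is invertible and maps the compact set $D\cup\{z\}$ into $\operatorname{int}K$. The mapping $Q\circ A^{-1}$ has all the required properties, with a suitably reduced $\varepsilon$. ■

**Corollary 3.1** *Let $n\ge4$, and let $K\subset\mathbb R^n$ be a closed convex cone with nonempty interior. Consider all problems (1.1) in which $\Phi$ is twice differentiable at $\bar u$, and $\bar u$ is completely stable with exponent $1/2$.*

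*Then the maximum of $\dim T_{\mathcal S}(\bar u)$ over these problems equals the number $d(K)$ in (1.3), and it is attained by a quadratic mapping with $\bar u=0$.*

**Proof.** The upper bound is Corollary 2.1. For the mappings of Theorem 3.1, the set $\mathcal S=Q^{-1}(0)\cap K$ is a closed convex cone of dimension $d$. The only remaining case is that of even $n$ and a half-space $K$. Take the mapping constructed for $d=n-2$ and $K=\mathbb R^n$, rotated so that its zero subspace meets the interior of the given half-space. Since $Q(-u)=Q(u)$, every solution can be moved into this half-space without changing its norm. ■

Theorems 2.1 and 3.1 with $K=\mathbb R^n$ give the value $2\lfloor n/2\rfloor-2$ stated in the abstract.

**Remark 3.1** The exclusion of half-spaces from the case $d=n-2$ of Theorem 3.1 is necessary. Let $K$ be a half-space, and let a problem from Corollary 3.1 satisfy $\dim T_{\mathcal S}(\bar u)>n-3$. By Corollary 2.1 and its proof, $\Phi'(\bar u)=0$, and the quadratic part of $\Phi$ satisfies the assumptions of Theorem 2.1. Proposition 2.1(b) then gives a polynomial mapping with the same first and second derivatives at $\bar u$, for which complete stability fails with every exponent.

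**Remark 3.2** The exponent $1/2$ matters. For $Q$ in (3.4), consider the cubic mapping $\Phi(u)=sQ(u)$. Its zero set is the hyperplane $s=0$. Every unit vector $w$ equals $Q(u)$ for some $u\in D$, and then $\Phi(\lambda u)=\lambda^3sw$, with $s$ bounded away from zero on $D$. Hence, for any $K$ as in Corollary 3.1, the mapping $\Phi\circ A^{-1}$ gives complete stability with exponent $1/3$ and $\dim T_{\mathcal S}(0)=n-1$.

## 4 Complementarity problems

Let $F:\mathbb R^n\to\mathbb R^n$, and consider the perturbed nonlinear complementarity problem (NCP)
$$z\ge0,\quad F(z)-w\ge0,\quad\langle z,F(z)-w\rangle=0.\tag{4.1}$$
In this section $\mathcal S$ is its solution set for $w=0$, and complete stability of $\bar z\in\mathcal S$ is defined as before. Following [2], set
$$I_0=\{i\mid\bar z_i=F_i(\bar z)=0\},\qquad I_1=\{i\mid\bar z_i>0\},\qquad I_2=\{i\mid F_i(\bar z)>0\}.$$

Under strict complementarity ($I_0=\emptyset$), problem (4.1) is locally an unconstrained square equation in $|I_1|$ variables. For $n\ge4$ and twice differentiable $F$, complete stability with exponent $1/2$ then implies
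$$\dim T_{\mathcal S}(\bar z)\le2\lfloor n/2\rfloor-2.$$
Equality holds for $\bar z>0$ and $F(z)=Q(z-\bar z)$, with $Q$ from Corollary 3.1 for $K=\mathbb R^n$.

Without strict complementarity, the problem splits into the branches studied in [2, Section 3]. Different branches can absorb different perturbations, and this removes the parity obstruction.

Our examples use the following duplication procedure; repeated rows were used for a related purpose in [13]. Suppose that the NCP for $G:\mathbb R^m\to\mathbb R^m$ has $0$ as a completely stable solution, and that the nonnegative part of the first coordinate axis consists of solutions. For $n\ge m$, replace the first variable by the sum of $n-m+1$ new variables, and repeat the first component of $G$ the same number of times. The new solution set contains an orthant of dimension $n-m+1$. Moreover, $0$ remains completely stable with the same exponent. Indeed, given $w$, choose a repeated index with the largest $w_i$, set the other new variables to zero, and solve the original perturbed problem.

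### 4.1 Lipschitzian estimate

It is known that a linear complementarity problem can be solvable for all right-hand sides while its homogeneous version has nonzero solutions; see, e.g., [13]. We believe that the matrix in the next example goes back, up to scaling and ordering, to [1], and we do not claim it as new.

**Example 4.1** Let $G(\lambda,x_1,x_2)=(x_1+x_2,\ \lambda-x_1+2x_2,\ \lambda+2x_1-x_2)$. All points $(\lambda,0,0)$ with $\lambda\ge0$ are solutions. Given $w=(w_0,w_1,w_2)$, assume by symmetry that $w_1\ge w_2$. Set $\lambda_0=(w_1+2w_2)/3$ and
$$x(\lambda)=\begin{cases}\big(\lambda_0-\lambda,\ \lambda_0-\lambda+(w_1-w_2)/3\big)&\text{if }\lambda\le\lambda_0,\\ (0,\ \lambda-w_2)&\text{if }\lambda\ge\lambda_0.\end{cases}$$
This path is continuous and satisfies the last two complementarity conditions. The least $\lambda\ge0$ with $x_1(\lambda)+x_2(\lambda)\ge w_0$ gives a solution of (4.1) of norm $O(\|w\|)$.

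**Proposition 4.1** *Let $n\ge2$, let $F$ be differentiable at $\bar z\in\mathcal S$, and let $\bar z$ be completely stable with exponent $1$.*

*Then $\dim T_{\mathcal S}(\bar z)\le n-2$. For every $n\ge2$, equality is attained with a linear $F$.*

**Proof.** Equality is attained by the identity mapping for $n=2$, and by duplicating Example 4.1 for $n\ge3$.

To prove the bound, set $M=F'(\bar z)$, and consider the linearized problem
$$v_{I_2}=0,\qquad(Mv-w)_{I_1}=0,\qquad\min\{v_i,(Mv-w)_i\}=0\quad(i\in I_0).\tag{4.2}$$
It is solvable for every $w$, since any accumulation point of $(z(\tau w)-\bar z)/\tau$ as $\tau\to0+$ is a solution. Its solution set $V$ for $w=0$ contains $T_{\mathcal S}(\bar z)$. The set $V$ is the union of the polyhedral cones
$$V_J=\{v\in V\mid v_i=0\ (i\notin J),\ M_{JJ}v_J=0\},\qquad I_1\subset J\subset I_1\cup I_0.$$
If the bound fails, some $V_J$ has dimension at least $n-1$. Then either $|J|=n$ and $\operatorname{rank}M\le1$, or $|J|=n-1$ and $M_{JJ}=0$. Below, $e^j$ is the $j$th coordinate vector.

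In the first case, write $M=ab^{\mathrm T}$. Solvability for $w=(1,\dots,1)$ shows that all $a_i$ are nonzero and have the same sign, say $a>0$. For $w=e^j$, a solution $v$ has $\langle b,v\rangle>0$. Hence, for $i\ne j$ we have $(Mv-w)_i>0$, so $i\in I_0$ and $v_i=0$. As $j$ is arbitrary, all indices belong to $I_0$, and then $b_jv_j>0$ gives $b_j>0$. Thus $M$ has positive entries, and $V=\{0\}$, a contradiction.

In the second case, let $J=\{1,\dots,n-1\}$, and write
$$(Mv)_J=av_n,\qquad(Mv)_n=\langle b,v_J\rangle+cv_n.$$
Since $n\notin I_1$, every solution of (4.2) has $v_n\ge0$. Solvability for $w=(1,\dots,1)$ gives $n\in I_0$ and $a>0$. For $w=(-1,\dots,-1,1)$, we have $(Mv-w)_J>0$. Hence, $J\subset I_0$, $v_J=0$, and $c>0$. Finally, for $w=e^j$ with $j\in J$, we have $v_n>0$ and $v_i=0$ for $i\in J\setminus\{j\}$. Therefore, $b_jv_j+cv_n=0$, which gives $b_j<0$. It follows that
$$V_J=\{v\mid v_n=0,\ v_J\ge0,\ \langle b,v_J\rangle\ge0\}=\{0\},$$
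again a contradiction. ■

### 4.2 Square-root estimate

**Example 4.2** Let $G(z)=\big(z_2(z_2-z_1),\ (z_1-2z_2)(2z_1-z_2)\big)$. All points $(z_1,0)$ with $z_1\ge0$ are solutions. As $z$ moves along the segment from $(1,0)$ to $(0,1)$, the point $G(z)$ starts at $(0,2)$, passes successively through the second, third and fourth quadrants, and ends at $(1,2)$ in the first quadrant, without meeting $0$.

By homogeneity, for every $w$ outside the sector $\{w_1>0,\ w_2>2w_1\}$ there exists $z\ge0$ with $G(z)=w$ and $\|z\|=O(\|w\|^{1/2})$. For $w$ in this sector, $z=(0,\sqrt{w_2/2})$ solves (4.1). Thus the nonisolated solution $0$ is completely stable with exponent $1/2$.

**Proposition 4.2** *Let $n\ge2$, let $F$ be twice differentiable at $\bar z\in\mathcal S$, and let $\bar z$ be completely stable with exponent $1/2$.*

*Then $\dim T_{\mathcal S}(\bar z)\le n-1$. For every $n\ge2$, equality is attained with a quadratic $F$.*

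**Proof.** Equality is attained by duplicating Example 4.2.

Suppose that $\dim T_{\mathcal S}(\bar z)>n-1$. Let $T$ consist of those $v\in T_{\mathcal S}(\bar z)$ whose components are all nonzero. Then $\dim T>n-1$, so no nonzero polynomial vanishes on $T$. Solutions approaching $\bar z$ in a direction $v\in T$ eventually have all components positive, and are therefore zeros of $F$. This gives $F(\bar z)=0$ and $F'(\bar z)v=0$ on $T$, so $F'(\bar z)=0$. It then gives $F''(\bar z)[v,v]=0$ on $T$, so $F''(\bar z)=0$.

Thus $F(z)=o(\|z-\bar z\|^2)$. For $w=\tau^2(1,\dots,1)$ and small $\tau>0$, the inequality $F(z)\ge w$ cannot hold with $\|z-\bar z\|=O(\tau)$. This contradicts complete stability. ■
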